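# On the Separation of the Means in Optimal Multipopulation Feature Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $m$ equally likely normal populations with a common covariance matrix, whose Mahalanobis distances lie between $\delta$ and $D$. Peters' differentiability theorems imply that $k$ linear features which minimize the probability of error never merge two of the populations. We ask how near they can come to doing so. The transformed distances are shown to be at least $(c\delta)^{2\cdot 3^{m/3}}$, where $c$ depends only on $k$ and $D$. For even $k$, small $\delta$ and observations of unrestricted dimension, the order $3^{m/3}$ of this exponent is best possible. For $k=1$ we find the exact exponent for every $m$. At merely local minima there is still a uniform positive bound if $k\ge2$, but there is none if $k=1$.

## 1. Introduction.

Let $\pi_1,\dots,\pi_m$, $m\ge 2$, be equally likely normal populations in $R^n$ with a common covariance matrix, which we take to be $I$. Suppose that their means satisfy

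$$0<\delta\le|\mu_i-\mu_j|\le D\qquad(i\ne j).\tag{1}$$

Let $B$ be a $k\times n$ matrix of rank $k<n$, and let $g(B)$ be the Bayes probability of error when only $Bx$ is observed. Since $g$ depends only on the row space of $B$, we always assume $BB^T=I$. Writing $z_i=B\mu_i$, and $\phi$ for the standard normal density on $R^k$, we have $g(B)=1-H(z)/m$, where

$$H(z)=\int_{R^k}f_z(y)\,dy,\qquad f_z(y)=\max_i\phi(y-z_i).$$

Call $B$ *optimal* if it minimizes $g$. The least Mahalanobis distance between the transformed populations is

$$\operatorname{sep}(B)=\min_{i\ne j}|z_i-z_j|.$$

In this setting Theorem 1 of Peters [7] says that $g$ is Gateaux differentiable at $B$ exactly when the $z_i$ are distinct. His Theorem 2 says that $g$ is differentiable at each local minimum. Hence $\operatorname{sep}(B)>0$ for optimal $B$, but the argument gives no estimate. How small can $\operatorname{sep}(B)$ be?

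Fix $D$, and let $\sigma_{k,m}(\delta)$ be the infimum of $\operatorname{sep}(B)$ over all $n>k$, all means satisfying (1), and all optimal $B$. Theorems 2 and 3 below show that, for even $k$,

$$\log\frac1{\sigma_{k,m}(\delta)}\asymp 3^{m/3}\log\frac1\delta$$

uniformly in $m\ge 2k+3$ and sufficiently small $\delta$. The lower bound on $\sigma_{k,m}$ holds for every $k$. Theorem 4 gives the exact power of $\delta$ when $k=1$, and Theorem 5 treats local minima.

Fisher's discriminant can merge populations outright. This "class separation problem" has led to reweighted and max-min criteria [5, 1]; see [11, §2.2] for a review. For the Bayes criterion, the gradient is given in [3, 7], and the minimization for $k=1$ is treated in [9, 4]. For $k=1$ and equidistant means, the problem amounts to designing a one dimensional signal set of given energy. There equal spacing is in general not optimal [6], and Steiner [10] showed that placing all but two signals at the origin does well at low energy. I know of no earlier lower bound for $\sigma_{k,m}$ for general $m$.

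## 2. Main Results.

The letters $c,C$ denote positive constants which depend only on $k$ and $D$ and may change from line to line. We write $L\le D$ for the diameter of the set of means and $|K|$ for the volume of a set $K$. For distinct $z_i$, let $V_i$ be the open convex set of points nearer to $z_i$ than to any other $z_j$, and put

$$p_i=\int_{V_i}f_z\,dy,\qquad M_i=\int_{V_i}|y-z_i|f_z\,dy .$$

Thus $p_i$ is the probability of correctly classifying an observation from $\pi_i$. The function $\sup_{|x|\le2D}(1+|y-x|)\phi(y-x)$ is integrable. So for points in a ball of radius $2D$, however many,

$$H(z)\le C,\qquad \sum_iM_i\le C,\qquad |H(z)-H(z')|\le C\max_i|z_i-z_i'|.\tag{2}$$

At distinct points $H$ is differentiable, with $\nabla_iH=\int_{V_i}(y-z_i)f_z\,dy$ [3, 7]. In particular $|\nabla_iH|\le M_i$. Put $\Lambda=\sum_i(\nabla_iH)z_i^T$.

Let $B$ be a local minimum of $g$, so that the $z_i$ are distinct. For unit vectors $u\in R^k$ and $w\in\ker B$, and $0<s\le1$, put

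$$B_\pm=(I+s^2uu^T)^{-1/2}(B\pm suw^T),\qquad v_i=s\langle w,\mu_i\rangle u.$$

Then $B_\pm B_\pm^T=I$. Differentiating at $s=0$ shows that $\sum_i(\nabla_iH)\mu_i^T$ vanishes on $\ker B$. Hence

$$\Lambda B=\sum_i(\nabla_iH)\mu_i^T.\tag{3}$$

For the second order estimates, take one of the means as origin. Then $|v_i|\le sL$ and $|B_\pm\mu_i-(z_i\pm v_i)|\le Ls^2/2$. Let $\Gamma=\log(f_{z+v}f_{z-v}/f_z^2)$. From $\log t\le t-1$, (2) and $g(B_\pm)\ge g(B)$ we get

$$\int f_z\Gamma\,dy\le H(z+v)+H(z-v)-2H(z)\le CLs^2.\tag{4}$$

This holds for small $s$, and for all $s\le1$ if $B$ is optimal. For $y\in V_j$, $\xi=y-z_j$ and any indices $a,b$, keeping only the $a$th density in $f_{z+v}$ and the $b$th in $f_{z-v}$ gives

$$\Gamma\ge\langle\xi,v_a-v_b\rangle+\langle\xi,z_a+z_b-2z_j\rangle-\tfrac12|z_a+v_a-z_j|^2-\tfrac12|z_b-v_b-z_j|^2.\tag{5}$$

The choice $a=b=j$ shows that $\Gamma\ge-s^2L^2$ almost everywhere.

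**Theorem 1:** Let $B$ be optimal and let $S$ be a set of at least two indices. Let $d$ and $\Delta$ be the diameters of $\{z_i\}_{i\in S}$ and $\{\mu_i\}_{i\in S}$. Then

$$d\ge c\,\frac{\Delta^2}{L}\sum_{i\in S}M_i .$$

In particular, $|z_i-z_j|\ge c\,p_i^{1+1/k}|\mu_i-\mu_j|^2/L$ for all $i\ne j$.

**Proof:** Let $M=\sum_{i\in S}M_i$. If $d>\Delta/(6k)$, the first claim follows from $M\le C$ and $\Delta\le L$. Otherwise take $s=6kd/\Delta$.

Choose $a,b\in S$ with $|\mu_a-\mu_b|=\Delta$, and take $w$ along the component of $\mu_a-\mu_b$ in $\ker B$. Then $\langle w,\mu_a-\mu_b\rangle\ge\sqrt{\Delta^2-d^2}\ge\Delta/2$. Let $u$ be a coordinate vector for which

$$\sum_{j\in S}\int_{V_j}|\langle y-z_j,u\rangle|f_z\,dy\ge M/k.$$

Apply (5) to both $(a,b)$ and $(b,a)$. Since $d\le sL$, we obtain

$$\Gamma\ge3kd\,|\langle\xi,u\rangle|-2d|\xi|-4s^2L^2\qquad\text{on }V_j,\ j\in S.$$

On the other cells $\Gamma\ge-s^2L^2$. So (4) and (2) give $dM\le CLs^2\le CLd^2/\Delta^2$, which is the first claim.

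The ball of radius $cp_i^{1/k}$ about $z_i$ has $\phi(\cdot-z_i)$-mass at most $p_i/2$. Hence $M_i\ge cp_i^{1+1/k}$, and the second claim follows. Q.E.D.

Thus means can be crowded only where their decision regions are small. The next lemma limits the rate at which such regions can shrink. As in the analysis of cutting plane methods, we follow a convex body by means of ellipsoids.

**Lemma 1:** Let $K_0\subset R^k$ be the closed ball of radius $D$ about $0$, and let $0<\eta\le1/|K_0|$. For $0\le t<N$ let

$$K_{t+1}=\{y\in K_t:\langle y,u_t\rangle\le\rho_t\},\qquad |u_t|=1,\qquad \rho_t\ge\eta|K_t|\operatorname{diam}K_t .$$

Then $\eta|K_N|\ge(c\eta)^{3^{N/3}}$.

**Proof:** For positive definite $P$ let $\mathcal E(P)=\{y:y^TP^{-1}y\le1\}$. To each $K=K_t$ we attach positive definite matrices $Q\preceq P$ with

$$\mathcal E(Q)\subset K,\qquad\mathcal E(P)\subset K-K,$$

starting from $P=Q=D^2I$. Write the eigenvalues of $Q^{-1}P$ as $e^{2x_i}$, with $x_1\ge\dots\ge x_k\ge0$. Define $\beta$ by $e^{-\beta}=4^{-k}\eta|\mathcal E(P)|$. The Rogers–Shephard inequality $|K-K|\le\binom{2k}{k}|K|$ [8] gives $e^{-\beta}\le\eta|K|$. Initially $\beta\ge0$, and $\beta$ will increase at each step. Put

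$$\lambda=3^{1/3},\qquad a_i=\lambda^i-\lambda^{i-1},\qquad\Psi=\beta+\sum_{i=1}^ka_ix_i .$$

Let primes denote the next stage. It suffices to arrange that $\Psi'\le\lambda\Psi+C$, for then $\beta_N\le\Psi_N\le\lambda^N(\beta_0+C)$, which gives the assertion.

*The new ellipsoids.* Write $u,\rho$ for $u_t,\rho_t$. Let $\omega$ be the width of $K$ in the direction $u$, and let $\langle\cdot,u\rangle$ attain its minimum $-\ell$ over $K$ at $y_0$. Put

$$\theta=e^{-\tau}=\min\{1,(\ell+\rho)/\omega\}.$$

Since $\rho\ge e^{-\beta}\omega$ and $0\le\ell\le\omega$, we have

$$0\le\tau\le\beta,\qquad\sqrt{u^TQu}\le\ell\le\theta\omega\le\rho e^{\beta-\tau}.\tag{6}$$

The set $y_0+\theta(K-y_0)$ lies in $K'$, so $\theta\mathcal E(P)\subset K'-K'$. Also $\mathcal E(Q)\subset K'-K'$, because $K'$ contains $0$ and one of $\pm y$ for each $y\in\mathcal E(Q)$.

Write $Q=RR^T$ and $P=R\operatorname{diag}(e^{2x_i})R^T$. With $\tilde x_i=\max(x_i-\tau,0)$, define

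$$\tilde P=R\operatorname{diag}(e^{2\tilde x_i})R^T,\qquad\tilde Q=(Q^{-1}+\rho^{-2}uu^T)^{-1}.$$

Then $\tilde Q\preceq Q\preceq\tilde P\preceq\theta^2P+Q$. Comparing support functions gives $\mathcal E(\tilde P/2)\subset K'-K'$, and clearly $\mathcal E(\tilde Q)\subset K'$. We may therefore take $P'=\tilde P/2$ and $Q'=\tilde Q/2$. This gives

$$\beta'=\beta+\sum_i\min(x_i,\tau)+\tfrac k2\log2 .$$

*The change in $\Psi$.* The matrix $\tilde P^{1/2}\tilde Q^{-1}\tilde P^{1/2}$ is a positive rank one perturbation of $\tilde P^{1/2}Q^{-1}\tilde P^{1/2}$. Their eigenvalues interlace, so $x'_{i+1}\le\tilde x_i$. Taking determinants and using (6),

$$\sum_ix_i'-\sum_i\tilde x_i=\tfrac12\log(1+\rho^{-2}u^TQu)\le\beta-\tau+1 .$$

The $a_i$ are increasing, so

$$\sum_ia_ix_i'=a_1\sum_ix_i'+\sum_{i<k}(a_{i+1}-a_1)x'_{i+1}\le a_1(\beta-\tau+1)+\sum_{i\le k}a_{i+1}\tilde x_i .$$

Since $1+a_1=\lambda$ and $a_{i+1}=\lambda a_i$, it follows that

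$$\Psi'\le\lambda\Psi+C+\Big[\sum_i(1-a_{i+1})\min(x_i,\tau)-a_1\tau\Big].$$

Let $p(x)$ be the number of $x_i$ exceeding $x$. The bracket equals

$$\int_0^\tau\big(p(x)+1-\lambda^{p(x)+1}\big)\,dx .$$

This is nonpositive, because $j\le3^{j/3}$ for every positive integer $j$. Q.E.D.

**Theorem 2:** If the means satisfy (1) and $B$ is optimal, then $\operatorname{sep}(B)\ge(c\delta)^{2\cdot3^{m/3}}$.

**Proof:** Relabel and translate so that $z_m=0$ belongs to a closest pair and the numbers $r_t=|z_t|$ satisfy $r_1\ge\dots\ge r_{m-1}=\operatorname{sep}(B)$. For $0\le t\le m-2$ let

$$K_t=\{y:|y|\le D,\ \langle y,z_i\rangle\le r_i^2/2\text{ for }i\le t\},$$

and let $\Delta_t$ be the diameter of $\{\mu_j\}_{j>t}$.

Almost every $y\in K_t$ lies in a cell $V_j$ with $j>t$. There $f_z(y)\ge\phi(y)\ge c$ and $|y|\le|y-z_j|+r_{t+1}$. By Theorem 1 and $L/\Delta_t^2\ge1/D$,

$$\int_{K_t}|y|\,dy\le C\sum_{j>t}M_j+Cr_{t+1}\le CLr_{t+1}/\Delta_t^2 .$$

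If $y_0$ is a point of $K_t$ of largest norm, then $|y|\ge|y_0|/2\ge\frac14\operatorname{diam}K_t$ on the subset $\frac34y_0+\frac14K_t$. Hence

$$r_{t+1}\ge c\,\frac{\Delta_t^2}{L}\,|K_t|\operatorname{diam}K_t .\tag{7}$$

So Lemma 1 applies with $\rho_t=r_{t+1}/2$ and $\eta=c\delta^2\le\min(1,1/|K_0|)$. The number $X=\eta|K_{m-2}|\le1$ is therefore at least $(c\delta^2)^{3^{(m-2)/3}}$. Also $\operatorname{diam}K_{m-2}\ge|K_{m-2}|^{1/k}\ge X$, so (7) gives $r_{m-1}\ge X^2$. Since $4\cdot3^{-2/3}<2$, the theorem follows. Q.E.D.

To show that this exponent has the right order, we need to invert $\Lambda$ in (3).

**Lemma 2:** Let the $z_i$ be distinct, with $|z_i|\le2D$, and suppose that $\{z_i\}$ has width at least $\omega>0$ in the direction of the unit vector $u$. Then $u^T\Lambda u$ is at least a positive constant depending only on $k$, $D$ and $\omega$.

**Proof:** Write $y=y'+tu$ with $y'\perp u$, and let $\zeta=\langle z_i,u\rangle$ on $V_i$. For almost every $y'$, $\zeta$ is the derivative in $t$ of the convex function $\max_i(\langle y,z_i\rangle-|z_i|^2/2)$, and so is nondecreasing. Integration by parts gives

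$$u^T\Lambda u=-\int\zeta\,\partial_tf_z\,dy=\int_{u^\perp}\Big(\int f_z\,d\zeta\Big)dy'.$$

For $|y'|\le1$ the intercepts $\langle y',z_i\rangle-|z_i|^2/2$ are bounded by some $C$. So at $t=\pm8C/\omega$ the function $\zeta$ is within $\omega/4$ of its extreme values. Between these points it rises by at least $\omega/2$, and there $f_z$ is bounded below. Q.E.D.

Define

$$\lambda_k=3^{1/3}\quad(k\text{ even}),\qquad\lambda_k=\big(2\cdot3^{(k-1)/2}\big)^{2/(3k+1)}\quad(k\text{ odd}).$$

**Theorem 3:** There is $\delta_0=\delta_0(k,D)>0$ such that, for $\delta\le\delta_0$ and $m\ge2k+3$, there are a dimension $n$ and means satisfying (1) for which every optimal $B$ has $\operatorname{sep}(B)\le\delta^{c\lambda_k^m}$.

**Proof:** *The means.* Let $q=\lceil k/2\rceil$. Split $R^k$ into orthogonal subspaces $E_1,\dots,E_q$, all of them planes except for one line when $k$ is odd. Extend the indices with period $q$, and put $k_j=\dim E_j$. Let $X_j$ be an equilateral triple of unit vectors in $E_j$, or an antipodal pair if $k_j=1$. In both cases $\max_{t\in X_j}\langle y,t\rangle\ge|y|/2$ for $y\in E_j$.

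Put $\varepsilon=1/(16q)$. A large constant $A$ is fixed below, independently of $\delta$, and $\delta_0$ is chosen after it. Set $\eta_0=A\delta^2\le\varepsilon$ and $\rho_j=D/4$ for $1-q\le j\le0$. For $j\ge1$ set

$$\rho_j=\eta_{j-1}\rho_{j-q},\qquad\eta_j=\eta_{j-1}^{k_j+1}.$$

For $j\ge1$ we then have

$$\rho_j\le\eta_0\rho_{j-1},\qquad\rho_j\rho_{j-q}\le\rho_{j-1}^2,\qquad\rho_{j-q}\prod_{i=j-q}^{j-1}\rho_i^{k_i}=\frac{\rho_0^k}{\eta_0}\rho_j .\tag{8}$$

These are clear for $j=1$. For $j\ge2$ the inequalities follow inductively from $\rho_j\le\eta_{j-2}^2\rho_{j-1-q}=\eta_{j-2}\rho_{j-1}$. The identity holds because the product and $\eta_{j-1}$ are both multiplied by $\eta_{j-1}^{k_j}$ when $j$ increases by one.

The means come in levels $j=1-q,\dots,N$.

- For $j\le0$ they are $\rho_jt$, with $t\in X_j$.
- For $j\ge1$ they are $\rho_jt+\delta t'$, with $t\in X_j$. Here $t'$ is the copy of $t$ in a new orthogonal summand $E_j'\cong E_j$ of $R^n$.

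Take $N\ge1$ as large as $m$ allows. The remaining means, at most two, are $\delta$ times further new orthogonal unit vectors. For small $\delta$, (1) holds, and all means outside the levels $j\le0$ have norm at most $2\delta$.

Let $B$ be optimal. Let $W$ and $B_j$ be its restrictions to $R^k$ and $E_j'$, with $B_j=0$ for $j\le0$. The images of level $j$ are the points $Z_jt$, where $Z_j=\rho_jW|_{E_j}+\delta B_j$.

*$W$ is nearly orthogonal.* Let $Y\subset R^k$ consist of $0$ and the means of the levels $j\le0$. Comparing $B$ with the projection onto $R^k$ and using (2) gives $H(WY)\ge H(Y)-C\delta$.

On the other hand, $H(WY)<H(Y)$ for every contraction $W$ that is not orthogonal. To see this, use the polar decomposition to assume that $W$ is symmetric, with eigenvalues $t_i\in[0,1]$ and eigenvectors $u_i$. Where all $t_i>0$, Lemma 2 gives $\partial H(WY)/\partial t_i=u_i^T\Lambda u_i/t_i>0$. So $H$ increases strictly along the segment from $W$ to $I$.

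By compactness, $W$ is within $\varepsilon$ of an orthogonal matrix if $\delta_0$ is small. After an orthogonal change of the features, we may assume $\|W-I\|\le\varepsilon$. Lemma 2 now gives $\|\Lambda^{-1}\|\le C$ at the optimum. Restricting (3) to $E_l'$ yields

$$\delta\|B_l\|\le C\delta^2\sum_{i\text{ in level }l}M_i .\tag{9}$$

*Induction on the levels.* We claim that, for $j=1,\dots,N$,

$$\delta\|B_l\|\le\varepsilon\rho_j\qquad\text{for all }l\ge j.\tag{10}$$

For $j=1$ this follows from (9) and (2) if $A$ is large, since $\rho_1=A\delta^2D/4$.

Assume (10) up to $j$, and fix $l>j$. Put $x=\rho_l+\delta\|B_l\|\le2\varepsilon\rho_j$ and $\ell=\rho_{j-q+1}$. The index $i$ will run over $j-q+1,\dots,j$. Each $Z_i/\rho_i$ is within $2\varepsilon$ of the inclusion of $E_i$ in $R^k$. So the map $Uy=\sum_iZ_i^Ty/\rho_i$ satisfies $\|U-I\|\le1/2$.

Let $y$ lie in the cell of an image $\bar z$ of level $l$, so that $|\bar z|\le x$. Since $y$ is nearer to $\bar z$ than to $Z_it$, we have $\langle y,Z_it\rangle\le x|y|+2\rho_i^2$ for $t\in X_i$. Hence

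$$|Z_i^Ty|/\rho_i\le2x|y|/\rho_i+4\rho_i .$$

Summing over $i$ gives $|y|/2\le|y|/4+4q\ell$, so $|y|\le C\ell$. The $E_i$ component of $Uy$ therefore has norm at most $C(\rho_i+x\ell/\rho_i)$. For $i<j$ this is at most $C\rho_i$, because $x\ell\le\rho_j\rho_{j-q}\le\rho_i^2$.

This bounds the volume of the cell, and $|y-\bar z|\le C\ell$ on it. Now use (9), the inequalities $x\le\rho_j$ and $\ell\le\rho_{j-q}$, and the identity in (8) at $j+1$ and at $j$:

$$\delta\|B_l\|\le C\delta^2\,\ell\,\Big(\rho_j^{k_j}+\frac x{\rho_j}\ell^{k_j}\Big)\prod_{i=j-q+1}^{j-1}\rho_i^{k_i}\le\frac CA(\rho_{j+1}+x)\le\frac CA\big(2\rho_{j+1}+\delta\|B_l\|\big).$$

Here $C$ does not depend on $A$ or $j$. Taking $A\ge4C/\varepsilon$ proves (10) for $j+1$.

*Conclusion.* The images of level $N$ lie within $2\rho_N$ of $0$. So

$$\operatorname{sep}(B)\le4\rho_N\le D(A\delta^2)^J,\qquad J=\prod_{j=1}^{N-1}(k_j+1).$$

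Each period of $q$ levels uses $k+q$ means and contributes the factor $\lambda_k^{k+q}$ to $J$. Hence $J\ge c\lambda_k^m$. Finally, $D(A\delta^2)^J\le\delta^J$ for small $\delta$. Q.E.D.

For $k=1$ we use the familiar formula (compare [9, 4])

$$H=1+\sum_\gamma G(\gamma),\qquad G(\gamma)=\int_{-\gamma/2}^{\gamma/2}\phi,\qquad G'(\gamma)=\phi(\gamma/2),\tag{11}$$

where $\gamma$ runs over the gaps between consecutive $z_i$. Let $e_i$ denote the standard basis vectors of $R^m$.

**Theorem 4:** Let $\nu_m=2^{m/2}-1$ for even $m$ and $\nu_m=2^{(m+1)/2}-2$ for odd $m$. For all $m\ge2$ and $0<\delta\le D$,

$$(c\delta)^{\nu_m}\le\sigma_{1,m}(\delta)\le(C\delta)^{\nu_m}.$$

Moreover, fix any $\delta=D>0$ and take the equidistant means $\mu_i=\delta e_i/\sqrt2$. Then for $k=1$ and all sufficiently large $m$, every optimal $B$ satisfies

$$\exp(-C2^{m/2})\le\operatorname{sep}(B)\le\exp(-c2^{m/2}).$$

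**Proof:** Use the notation of the proof of Theorem 2, with $r_0=D$. Inequality (7) at $t=0$ gives $r_1\ge cL$. For $t\ge1$, the interval $K_t$ contains one half of $[-r_{t-1}/2,r_{t-1}/2]$. So (7) gives $r_{t+1}\ge\eta r_{t-1}^2$ with $\eta=c\delta^2/L$, and therefore

$$r_{t+2j}\ge r_t(\eta r_t)^{2^j-1}.$$

Both $\eta r_0$ and $\eta r_1$ are at least $c\delta^2$, and $r_1\ge c\delta$. Taking $t+2j=m-1$ with $t\in\{0,1\}$ proves both lower bounds.

Now suppose that $\mu_i=\delta e_i/\sqrt2$ for $i\le m'$, and that any other mean is orthogonal to these. By (11), $\Lambda=\sum\gamma\phi(\gamma/2)\ge cr_1\ge cL$. By (3),

$$z_i=\tfrac12\kappa\,\nabla_iH\quad(i\le m'),\qquad\kappa=\delta^2/\Lambda\le C\delta^2/L .$$

For $j\le m'/2$, let $R_j$ be the distance between the $j$th smallest and the $j$th largest of $z_1,\dots,z_{m'}$. Since $|\nabla_iH|\le1$, we have $R_1\le\kappa$. A point strictly between the $j$th smallest and the $j$th largest has adjacent gaps $\gamma,\gamma'\le R_j$. For such a point,

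$$|\nabla_iH|=|\phi(\gamma/2)-\phi(\gamma'/2)|\le\phi(0)R_j^2/8.$$

Thus

$$R_{j+1}\le\tfrac18\phi(0)\,\kappa R_j^2\le\kappa R_j^2,\tag{12}$$

and so $R_j\le\kappa^{2^j-1}$.

For even $m$ take $m'=m$, so that $\kappa\le C\delta$. For odd $m$ take $m'=m-1$ and $\mu_m=De_m/\sqrt2$, so that $\kappa\le C\delta^2$. In both cases (1) holds, and $\operatorname{sep}(B)\le R_{m'/2}\le(C\delta)^{\nu_m}$.

For the last upper bound take $m'=m$. Since $\sum z_i^2=\delta^2/2$, we have $R_j\le\delta/\sqrt j$. So $C\delta R_{j_0}\le1/2$ for some $j_0$ independent of $m$. Then (12) gives $C\delta R_j\le2^{-2^{j-j_0}}$ for $j\ge j_0$, and we take $j=\lfloor m/2\rfloor$. Q.E.D.

Peters' theorem applies to all local minima. Whether it can be made uniform over them depends on $k$.

**Theorem 5:** (a) If $k\ge2$ and the means satisfy (1), every local minimum $B$ of $g$ has

$$\operatorname{sep}(B)\ge(c\delta/m^3)^{(k+1)^{m-1}}.$$

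(b) For $k=1$, $m=3$, $n=2$, $\delta=1/2$ and $D=2$, there are means satisfying (1) with local minima $B$ for which $\operatorname{sep}(B)$ is arbitrarily small.

**Proof:** (a) Let $F$ be a common facet of $V_a$ and $V_b$, and put $d=|z_a-z_b|$. We first show that, with respect to surface measure,

$$\int_F|y-z_a|^2f_z\le Cd/\delta^2.\tag{13}$$

The left side is at most $C$, so we may assume $d\le\delta/2$. Translate so that $\mu_b=0$, and choose $w$ with $\langle w,\mu_a\rangle\ge\delta/2$. Let $t(y)$ be the distance from $y$ to the hyperplane of $F$. On $V_b$, (5) applied to $(a,b)$, $(b,a)$ and $(b,b)$ gives

$$\Gamma+s^2L^2\ge\big(\tfrac12s\delta\,|\langle y-z_a,u\rangle|-d\cdot t(y)\big)_+ .$$

Elsewhere $\Gamma+s^2L^2\ge0$. By (4), the integral of the right side against $f_z$ over $V_b$ is at most $Cs^2$. Rescale $t$ by $s$, divide by $s^2$, and let $s\to0$. Fatou's lemma gives

$$\frac{\delta^2}{8d}\int_F\langle y-z_a,u\rangle^2f_z\le C .$$

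Summing over an orthonormal basis of vectors $u$ proves (13).

Let $o$ be the midpoint of a closest pair. The two members of that pair are the points nearest to $o$, so $o$ lies in no open cell. Relabel so that the numbers $\rho_i=|z_i-o|$ are nonincreasing, and put $\rho_0=D$. Then $\operatorname{sep}(B)=2\rho_{m-1}$. We claim that

$$\rho_{t+1}\ge cm^{-6}\delta^2\rho_t^{k+1}\qquad(0\le t\le m-2).\tag{14}$$

This is clear if $\rho_{t+1}\ge\rho_t/4$. Otherwise the ball $\Omega$ of radius $\rho_t/4$ about $o$ meets only the closed cells of index greater than $t$. Each open cell is convex and omits $o$, so it fills at most half of $\Omega$.

By the relative isoperimetric inequality [2, §5.6], a set which fills at most half of a ball of radius $r$ has perimeter inside the ball at least $c/r$ times its volume there. Summing over the cells, the facets have total area at least $c\rho_t^{k-1}$ in $\Omega$. So one of them has area $\alpha\ge cm^{-2}\rho_t^{k-1}$ there.

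A subset of a hyperplane of area $\alpha$ has second moment at least $c\alpha^{(k+1)/(k-1)}$ about any point. Also $f_z\ge c$ on $\Omega$, and $(k+1)/(k-1)\le3$. Hence (13), with $d\le2\rho_{t+1}$, gives (14). Iterating,

$$\rho_{m-1}\ge D\,(c\delta/m^3)^{2((k+1)^{m-1}-1)/k},$$

and (a) follows because $k\ge2$.

(b) For $0<\varepsilon<1/2$ let $a=\phi(1/2)/\phi(\varepsilon/2)$, which lies in $(0.88,1)$. Take $\mu_2-\mu_1=(\varepsilon,a)$ and $\mu_3-\mu_2=(1,-1)$. Then (1) holds. For $B=(\cos\theta,\sin\theta)$ with $\theta$ near $0$, the gaps are

$$\gamma_1=\varepsilon\cos\theta+a\sin\theta,\qquad\gamma_2=\cos\theta-\sin\theta.$$

At $\theta=0$, (11) gives

$$\frac{dH}{d\theta}=a\phi(\varepsilon/2)-\phi(1/2)=0,\qquad\frac{d^2H}{d\theta^2}=\sum_{i=1}^2\big(G''(\gamma_i)\gamma_i'^2-G'(\gamma_i)\gamma_i\big)<0 .$$

So $B=(1,0)$ is a local minimum of $g$, and $\operatorname{sep}(B)=\varepsilon$. Q.E.D.

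## 3. Concluding Remarks.

A few cases with a single feature show the size of these effects. In the first three, $D$ is fixed and $\delta\to0$.

*Case 1:* $m=2$. The optimal feature preserves the distance between the means, and $\nu_2=1$.

*Case 2:* $m=3$. The worst separation has order $\delta^2$. It occurs for a thin isosceles triangle, whose two close vertices Fisher's discriminant merges exactly.

*Case 3:* $m=4,5,\dots,10$. The exponents are $3,6,7,14,15,30,31$. For even $m$ they are attained by equidistant means.

*Case 4:* The equidistant means of Theorem 4 with $\delta=1$. Comparison with the direction $\mu_1-\mu_2$ gives $\phi(0)R_1\ge H-1\ge\phi(1/2)$. So $\Lambda\ge\phi(1/2)R_1\ge\phi(0)e^{-1/4}$, and (12) gives $R_{j+1}\le R_j^2/6$, with $R_1\le1$. For twelve populations at mutual distance $1$, the best feature therefore places two means less than $10^{-24}$ apart, although it never makes them equal.

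Since $3^{1/3}>2^{1/2}$, the worst separation with two features is smaller than with one when $m$ is large and $\delta$ is small.

Some questions are not settled here. For odd $k\ge3$, Theorems 2 and 3 only place the growth rate of the exponent between $\lambda_k\ge6^{1/5}=1.4309\ldots$ and $3^{1/3}=1.4422\ldots$. The exponent in Theorem 5(a) is not claimed to be sharp. The lower bounds hold for every $n$, but the examples in Theorems 3 and 4 have $n$ growing with $m$.
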